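\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Dispatching from Service Time Moments\\[4pt]
\large Asymptotic Limits of Interval Bounds for the M/G/1 Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-policy improvement for parallel M/G/1-FCFS servers can be run on interval bounds for the value functions. One of Bilenne's constructions takes these bounds from polynomial costs, whose value functions involve finitely many moments of the service time. We ask how narrow the bounds can be made by any method using the same data. Suppose that the service law is determined by its moments and has a sufficiently regular density, and that the cost is piecewise smooth, eventually polynomial, and has a jump in some derivative. At fixed load, we find the range of the mean cost, the core value function and the admission cost over all service laws with the same first $n$ moments, with exact constants as $n\to\infty$. For a deadline cost and exponential service, the range of the core value function has width of order $n^{-3/2}$, while no polynomial bounds on the cost do better than $n^{-1/2}$. If the $n$ data are freely chosen values and successive derivatives of the service time transform, the optimal order is $n^{-3}$. For Bilenne's rational cost and exponential service we find the exact order, which is root-exponential. Polynomial bounds then need asymptotically at least $1/(1-\rho)$ times as many moments as are necessary, where $\rho$ is the load.
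\end{abstract}

\section{Introduction}

A dispatcher assigns each arriving job to one of several first-come, first-served (FCFS) servers and pays a cost that depends on the waiting time of the job. A random split of Poisson arrivals turns the servers into independent M/G/1 queues. In \emph{first-policy improvement} (FPI), the value functions of these queues give each server an admission cost, and the job goes where that cost is least.

Bilenne~\cite{B} shows that this decision can be made exactly from interval bounds on the value functions. The bounds are obtained by enclosing the cost between two functions whose value functions have closed forms. For polynomial costs, the closed forms depend on the service law through finitely many moments. For the costs $u^je^{-au}$, they depend on finitely many derivatives of its Laplace transform. Taylor polynomials converge only for a narrow class of entire costs~\cite[Theorem~2]{B}.

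This leaves two questions. How much can be gained by choosing better polynomials? And how much can be gained by any other use of the same moments or transform values? The second question is also the one faced by a dispatcher whose service law is fitted to such data, since no valid interval can separate two queues that agree on them.

\emph{Related work and our contribution.}
The Poisson equation of the M/G/1 queue is solved in~\cite{Gl}, and deadline costs are treated in~\cite{HRBW}. Computable bounds for Markov chains with a known transition kernel are given in~\cite{GLL}.

Moment bounds on a \emph{linear} functional of a distribution belong to the Chebyshev--Markov--Krein theory~\cite{KN}. They were applied to queues and to ruin probabilities in~\cite{Eck,BC}. Semidefinite relaxations for queues appear in~\cite{BN}, and conjectured extremal laws for mean waiting times in~\cite{GO}. The waiting time distribution is a \emph{nonlinear} function of the service law. Maximizing its tail given two moments and a range is Schmitter's problem~\cite{BGT}, for which the natural two-point laws are not always extremal~\cite{Kaas}. Recently, \cite{CMM} bounded the effect of matching a fixed number of exponential moments as the load tends to one. We are not aware of earlier sharp rates, or constants, for a fixed load and a growing number of moments.

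Our main result gives both endpoints of the narrowest valid interval, asymptotically in the number $n$ of moments. It applies to piecewise smooth, eventually polynomial costs with a jump in some derivative, and to moment-determinate service laws with a sufficiently regular density. We add a lower bound for all polynomial enclosures of such costs, and find the optimal order over all choices of $n$ transform data. For a deadline inside the support of the service law, the widths have the following orders.
\begin{center}
\begin{tabular}{lcc}
\hline
 & admission cost & core function\\
\hline
polynomial bounds of degree $n$ & at least $n^{-1/2}$ & at least $n^{-1/2}$\\
best use of $n$ moments, Erlang service & $n^{-1}$ & $n^{-3/2}$\\
best use of $n$ moments, uniform service & $n^{-2}$ & $n^{-3}$\\
best choice of $n$ transform data, either law & $n^{-2}$ & $n^{-3}$\\
\hline
\end{tabular}
\end{center}

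The constants are extrema of Bernoulli polynomials. Their role in one-sided approximation is classical, for trigonometric polynomials~\cite{Ga}, for entire functions~\cite{Ho,Li}, and for algebraic polynomials on a segment~\cite{MM}. We use Littmann's extremal functions~\cite{Li} and the universality theorem of Eichinger, Luki\'c and Simanek~\cite{ELS}. The additional work is to control the nonlinear terms uniformly over all matching service laws, and to construct service laws that attain the bounds at several points at once.

\emph{Outline.}
Section~\ref{s:pre} defines the narrowest interval. Section~\ref{s:sharp} gives its asymptotics and the number of moments that a dispatching decision requires. Section~\ref{s:limits} treats polynomial bounds, general transform data, and the case study of~\cite{B}. The proofs are in the appendices.

\section{Preliminaries}\label{s:pre}

\subsection{Value function and interval bounds}

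A \emph{service law} is a probability measure on $(0,\infty)$. We consider an M/G/1-FCFS queue without setup delay, with arrival rate $\lambda>0$ and a service law $\mu$ whose moments are all finite. The load $\rho=\lambda\int x\,d\mu$ is less than one. For a service law $\nu$ with the same mean as $\mu$, let $W_\nu$ be the stationary waiting time.

Given a cost function $c$, the mean cost, the core (value) function, and the admission cost of a job of size $x>0$ at backlog $u$ are
\begin{gather}
\bar c_\nu=\E\,c(W_\nu),\qquad
w_\nu(u)=\frac{\lambda}{1-\rho}\int_0^u\E\,c(\xi+W_\nu)\,d\xi,\notag\\
A_\nu(u,x)=c(u)+w_\nu(u+x)-w_\nu(u)-\frac{\lambda x}{1-\rho}\,\bar c_\nu .\label{AC}
\end{gather}
The value function is $w_\nu(u)-\lambda\bar c_\nu u/(1-\rho)$ up to a constant~\cite[Proposition~2]{B}. Each of the three quantities has the form $\E\phi(W_\nu)$, with $\phi(y)$ equal, respectively, to
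\begin{equation}\label{phis}
c(y),\qquad \frac{\lambda}{1-\rho}\int_0^uc(\xi+y)\,d\xi,\qquad
c(u)+\frac{\lambda}{1-\rho}\int_u^{u+x}\big(c(\xi+y)-c(y)\big)\,d\xi .
\end{equation}

\begin{notation}
$\M_n$ is the set of service laws that share the moments of $\mu$ of orders $1,\dots,n$. For a quantity $q_\nu$ we write $[q]_n=[\inf_{\M_n}q_\nu,\ \sup_{\M_n}q_\nu]$. Intervals are added and scaled as sets, $|I|$ is the width of $I$, and an error term in an interval formula applies to each endpoint. The positive constants $C$ and $\epsilon$ may change from line to line and never depend on $n$ or $\nu$.
\end{notation}

Given $\lambda$ and $\rho$, the first $n$ moments of the service time determine the first $n-1$ moments of the waiting time, and conversely~\cite[Table~1]{B}. These are the data behind the value functions of polynomial costs of degree less than $n$. An interval computed from them that is valid for every compatible service law must contain $[q]_n$. Hence $[q]_n$ is the narrowest valid interval.

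\subsection{Assumptions}

\begin{assumption}[Density]\label{a:den}
For some $T>0$, the restriction of $\mu$ to $(0,T)$ has a density $f$ such that $\sqrt x f(x)$ is bounded.
\end{assumption}

\begin{assumption}[Determinacy]\label{a:det}
No other probability measure on $[0,\infty)$ has all the moments of $\mu$.
\end{assumption}

A point $t\in(0,T)$ is \emph{regular} if $f$ is continuous and positive at $t$.

\begin{definition}\label{d:order}
Let $\phi:[0,\infty)\to\R$ be right-continuous, with finitely many positive breakpoints. Suppose that it agrees with a $C^\infty(\R)$ function on each bounded piece and with a polynomial of degree $d\ge0$ on the last piece. It has \emph{order} $r\ge0$ if $\phi^{(r)}$ is its lowest derivative with a jump. We denote the jump points of $\phi^{(r)}$ by $t_1,\dots,t_p$, and put $\kappa_i=\phi^{(r)}(t_i+)-\phi^{(r)}(t_i-)$. The function is \emph{adapted} to $\mu$ if its breakpoints lie in $(0,T)$ and $t_1,\dots,t_p$ are regular.
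\end{definition}

If $c$ has order $r$, the functions in~\eqref{phis} have orders $r$, $r+1$ (for $u>0$) and $r$. The deadline cost $\mathbf 1_{[\tau,\infty)}$ has order $0$.

\subsection{The resolution of $n$ moments}

Write $\tilde\nu$ for the law of $\pm\sqrt X$, where $X\sim\nu$ and the sign is fair and independent. If $\nu\in\M_n$, then $\tilde\nu$ and $\tilde\mu$ share their moments up to order $2n$. Let $q_0,q_1,\dots$ be the orthonormal polynomials of $\tilde\mu$. At a regular point $t$, define
\[
K_n(y,y')=\sum_{j=0}^nq_j(y)q_j(y'),\qquad h_n(t)=\frac{2}{f(t)\,K_n(\sqrt t,\sqrt t)} .
\]
The length $h_n(t)$ will be the spacing, near $t$, of the lattices that describe the extremal service laws. Classical asymptotics give (see Appendix~\ref{ap:proofs})
\begin{align}
h_n(t)&\sim\pi\sqrt{2t/(\omega n)}&&\text{for a gamma law with rate $\omega$ and shape at least $1/2$,}\label{hgamma}\\
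h_n(t)&\sim2\pi\sqrt{t(b-t)}/n&&\text{for a law on $(0,b)$ with continuous positive density.}\label{hbounded}
\end{align}

\section{The narrowest interval}\label{s:sharp}

Let $B_k$ be the $k$th Bernoulli polynomial and $\{s\}$ the fractional part of $s$. For $k\ge2$, let $J_k$ be the range of the periodic function $b_k(s)=-B_k(\{s\})/k!$. In particular,
\[
J_2=\Big[-\frac1{12},\frac1{24}\Big],\qquad J_3=\frac{\sqrt3}{216}\,[-1,1].
\]

\begin{theorem}[Narrowest interval]\label{t:main}
Let Assumptions~\ref{a:den} and~\ref{a:det} hold, and let $\phi$ have order $r$ and be adapted to $\mu$. As $n\to\infty$, the lengths $h_n(t_i)$ tend to zero with bounded ratios, and
\[
[\E\phi(W)]_n=\E\phi(W_\mu)+\lambda(1-\rho)\sum_{i=1}^p\kappa_if(t_i)\,h_n(t_i)^{r+2}J_{r+2}+o\big(h_n(t_1)^{r+2}\big).
\]
Both endpoints are attained, up to the error term, by finitely supported laws in $\M_n$.
\end{theorem}

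The last sentence shows that it does not help to know that the service times are light-tailed. Note also that $h_n$ depends on the service law alone. The decay rate of the waiting time, which governs the Taylor series in~\cite{B}, plays no part in the rate.

\begin{corollary}[Deadline cost]\label{c:dead}
Let Assumptions~\ref{a:den} and~\ref{a:det} hold, let $c=\mathbf 1_{[\tau,\infty)}$ with $\tau$ regular, and write $h=h_n(\tau)$. Then
\begin{align*}
[\bar c]_n&=\bar c_\mu+\lambda(1-\rho)f(\tau)h^2J_2+o(h^2),\\
[A(u,x)]_n&=A_\mu(u,x)-\lambda^2xf(\tau)h^2J_2+o(h^2),\\
[w(u)]_n&=w_\mu(u)+\lambda^2\big(f(\tau)h^3+f(\tau-u)h_n(\tau-u)^3\big)J_3+o(h^3).
\end{align*}
The second formula is uniform in $u\ge0$ for fixed $x$. The third holds for fixed $u\in(0,\tau)$ with $\tau-u$ regular, and for $u\ge\tau$ with the term in $\tau-u$ omitted.
\end{corollary}

For example, consider all M/G/1 queues whose first $n$ service moments are those of the exponential law with rate $\omega$. The extreme values of $\Pr(W\ge\tau)$ among them are the endpoints of
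\[
\rho e^{-(\omega-\lambda)\tau}+\frac{\pi^2\lambda(1-\rho)\,\tau e^{-\omega\tau}}{n}\Big[-\frac16,\frac1{12}\Big]+o\Big(\frac1n\Big).
\]
Since $\Pr(W\ge\tau)$ is also a compound Poisson ruin probability, the first formula of the corollary solves a many-moment analogue of Schmitter's problem to leading order.

\begin{corollary}[Moments needed for a decision]\label{c:dec}
Consider two servers with arrival rates $\lambda_i$, exponential service rates $\omega_i>\lambda_i$ and a common deadline $\tau>0$, and fix the job sizes $x_1,x_2>0$. At a state where $\delta=A_2(u_2,x_2)-A_1(u_1,x_1)>0$, let $n^\star$ be the least $n$ with $\max[A_1]_n\le\min[A_2]_n$. Along any sequence of states with $\delta\downarrow0$,
\[
n^\star\sim\frac{\pi^2\tau}{12\,\delta}\big(2\lambda_1^2x_1e^{-\omega_1\tau}+\lambda_2^2x_2e^{-\omega_2\tau}\big).
\]
\end{corollary}

With fewer than $n^\star$ moments per server, some compatible pair of service laws reverses the FPI decision.

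\section{Limits of closed-form bounds}\label{s:limits}

\subsection{Polynomial bounds}

If polynomials satisfy $Q\le c\le P$ on $[0,\infty)$, their mean costs and core functions enclose those of $c$. The Taylor bounds of~\cite{B} are of this kind. The next result covers every choice of $P$ and $Q$.

\begin{theorem}[Polynomial bounds]\label{t:poly}
Let $\mu$ be any service law with finite moments and $\rho<1$, and let $c$ have order $r$. There is $\epsilon>0$ such that, for all $n\ge1$, all $u>0$, and all polynomials of degree at most $n$ with $Q\le c\le P$ on $[0,\infty)$,
\[
\E(P-Q)(W_\mu)\ge\epsilon\,n^{-(r+1)/2},\qquad
\int_0^u\E(P-Q)(\xi+W_\mu)\,d\xi\ge\epsilon\min(u,1)\,n^{-(r+1)/2}.
\]
\end{theorem}

The first bound passes to the admission cost when~\eqref{AC} is evaluated in interval arithmetic. For a deadline and uniform service, polynomials therefore need a degree of order at least $\varepsilon^{-2}$ to enclose $w(u)$ within $\varepsilon$. By Corollary~\ref{c:dead}, a number of moments of order $\varepsilon^{-1/3}$ already determines it to that accuracy.

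\subsection{Arbitrary exponents}

For $a\ne0$, the closed form of~\cite[Table~1]{B} for the cost $u^je^{-au}$ uses the mean of $\mu$ and the integrals of $x^le^{-ax}$, $l\le j$. A finite list of closed forms thus sees $\mu$ only through its integrals on a finite-dimensional, translation-invariant space $\Ec$ of real exponential polynomials. Define $[q]_\Ec$ like $[q]_n$, using the service laws that agree with $\mu$ on $\Ec$.

\begin{theorem}[Optimal transform data]\label{t:exp}
Let Assumption~\ref{a:den} hold, and let $\phi$ have order $r$ and be adapted to $\mu$, with $d$ as in Definition~\ref{d:order}. There is $\epsilon>0$ such that
\[
\big|[\E\phi(W)]_\Ec\big|\ge\epsilon\,(\dim\Ec)^{-r-2}
\]
for every finite-dimensional, translation-invariant space $\Ec$ of $\mu$-integrable real exponential polynomials that contains $1,x,\dots,x^{d+1}$. For the space spanned by these monomials and $e^{-x},e^{-2x},\dots,e^{-nx}$, the width is $O(n^{-r-2})$.
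\end{theorem}

The exponents may be complex and may be chosen with knowledge of $\mu$ and $\phi$. By Theorem~\ref{t:main}, moments achieve the optimal order for the laws in~\eqref{hbounded} that satisfy Assumption~\ref{a:den}. For the laws in~\eqref{hgamma} they achieve only its square root.

\subsection{Case study: quotient cost function}

The case study of~\cite{B} uses an analytic cost, which Theorem~\ref{t:main} does not cover.

\begin{theorem}[Quotient cost]\label{t:quot}
Let $\mu$ be exponential with rate $\omega>\lambda$, and let $c(u)=u^2/(a^2+u^2)$ with $a>0$. For fixed $u\ge0$ and $x>0$, as $n\to\infty$,
\[
\big|[\bar c]_n\big|\asymp\big|[A(u,x)]_n\big|\asymp n^{-1/2}e^{-2\sqrt{a\omega n}} .
\]
All polynomials of degree at most $n$ with $Q\le c\le P$ on $[0,\infty)$ satisfy
\[
\E(P-Q)(W_\mu)\ge\epsilon\,e^{-2\sqrt{a(\omega-\lambda)n}} .
\]
\end{theorem}

To reach a width $\varepsilon\to0$, it is thus necessary and sufficient to know $(1+o(1))\log^2(1/\varepsilon)/(4a\omega)$ moments. Polynomial bounds need asymptotically at least $1/(1-\rho)$ times as many.

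\section{Discussion}

Polynomial bounds are valid for every distribution that has the moments of the waiting time, whether or not it comes from a queue. Using the queue structure gains one integration of the cost, and replaces the resolution of the waiting time law by that of the service law. Under the assumptions of Theorem~\ref{t:main}, nothing more can be gained.

Our results are asymptotic at fixed load, and we do not compute the endpoints of $[q]_n$ for finite $n$. Theorems~\ref{t:main} and~\ref{t:exp} exclude service laws with atoms at or below the last breakpoint. The finite-interval schemes of~\cite{B} use the whole service time transform, so our lower bounds concern them only when that transform is fitted to finitely many moments or transform values.

\appendix

\section{Perturbation of the service law}

For a service law $\nu$ and $k\ge2$, put
\[
\Delta_k(t)=\int\frac{(t-x)_+^{k-1}}{(k-1)!}\,(\nu-\mu)(dx).
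\]
Then $\Delta_k=0$ on $(-\infty,0]$, $\Delta_{k+1}'=\Delta_k$, and $\Delta_2''=\nu-\mu$ in the sense of distributions. We write $\|\cdot\|_t$ for the supremum norm on $[0,t]$.

Let $\phi$ have order $r$, last breakpoint $T_1$ and last piece $P_\phi$. With $(t-y)_+^0=\mathbf 1_{y<t}$,
\begin{equation}\label{rep}
\phi(y)=P_\phi(y)+(-1)^{r+1}\sum_i\kappa_i\frac{(t_i-y)_+^r}{r!}+\int_{(0,T_1]}\frac{(t-y)_+^{r+1}}{(r+1)!}\,m_\phi(dt)
\end{equation}
for a finite signed measure $m_\phi$. Indeed, subtracting the first two terms from $\phi$ leaves a piecewise smooth $C^r$ function $\psi$ that vanishes beyond $T_1$, and we take $m_\phi=(-1)^rd\psi^{(r+1)}$.

Part~(i) of the next lemma is the usual resolvent identity for compound geometric laws.

\begin{lemma}\label{l:pert}
Let $\nu$ have the mean of $\mu$, and let $V=W_\mu+W_\nu$ with independent summands.
\begin{enumerate}
\item[(i)] If $\psi$ is bounded and measurable, with primitive $\Psi$, then
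\[
\E\psi(W_\nu)-\E\psi(W_\mu)=\frac\lambda{1-\rho}\,\E\int\Psi(V+x)\,(\nu-\mu)(dx).
\]
\item[(ii)] The law of $V$ is $(1-\rho)^2\delta_0+g(y)\,dy$, where $g$ vanishes on $(-\infty,0)$ and has total variation at most $4\lambda$ on $\R$.
\item[(iii)] If $\phi$ is as above and $\nu\in\M_{d+1}$, then
\[
\Big|\E\phi(W_\nu)-\E\phi(W_\mu)-(-1)^r\lambda(1-\rho)\sum_i\kappa_i\Delta_{r+2}(t_i)\Big|\le C\|\Delta_{r+3}\|_{T_1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar F_\nu$ be the tail of $\nu$ and $H_\nu$ the Laplace transform of $\bar F_\nu$. By the Pollaczek--Khintchine formula, $W_\nu$ has transform $W_\nu^*=(1-\rho)/(1-\lambda H_\nu)$. Hence
\[
W_\nu^*-W_\mu^*=\frac\lambda{1-\rho}\,W_\mu^*W_\nu^*\,(H_\nu-H_\mu).
\]
Invert this identity and use $\int_0^\infty\psi(v+x)\bar F_\nu(x)\,dx=\int(\Psi(v+x)-\Psi(v))\,\nu(dx)$ to get~(i).

Since $W_\nu^*=1-\rho+\lambda H_\nu W_\nu^*$, the law of $W_\nu$ is $(1-\rho)\delta_0+g_\nu(y)\,dy$ with
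\begin{equation}\label{level}
g_\nu(y)=\lambda\Pr(W_\nu\le y)-\lambda\Pr(W_\nu+X\le y),
\end{equation}
where $X\sim\nu$ is independent of $W_\nu$. The variation of $g_\nu$ is at most $2\lambda$. Now (ii) holds with $g(y)=(1-\rho)g_\mu(y)+\E g_\nu(y-W_\mu)$.

For (iii), use~\eqref{rep}. The polynomial has the same mean under both laws. By~(i), the function $(t-y)_+^j/j!$ contributes $-\frac\lambda{1-\rho}\E\Delta_{j+2}(t-V)$. The last term of~\eqref{rep} therefore contributes at most $C\|\Delta_{r+3}\|_{T_1}$ in absolute value. For the middle term, (ii) and integration by parts give
\[
\E\Delta_{r+2}(t_i-V)=(1-\rho)^2\Delta_{r+2}(t_i)+\int_{[0,t_i]}\Delta_{r+3}(t_i-y)\,dg(y),
\]
and the integral is bounded by $4\lambda\|\Delta_{r+3}\|_{T_1}$.
\end{proof}

\section{Service laws with common moments}

We write $\hat\varphi(\xi)=\int e^{-i\xi s}\varphi(s)\,ds$. A bounded continuous real function $D$ has \emph{gap} $L$ if $D*\varphi=0$ for every $\varphi\in L^1(\R)$ such that $\hat\varphi$ vanishes outside $[-L,L]$. We first recall the one-sided case of H\"ormander's inequality~\cite{Ho}.

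\begin{lemma}\label{l:bohr}
Let $k\ge2$. If $D$ has gap $2\pi$ and $D^{(k)}\ge-1$ as a distribution, then $D$ takes its values in $J_k$. By scaling, gap $L$ and $D^{(k)}\ge-C_0$ imply $|D|\le C_kC_0L^{-k}$.
\end{lemma}

\begin{proof}
Littmann's theorem~\cite{Li}, restated in~\cite[Lemmas~3 and~4]{Ca}, provides integrable functions $R_-\le0\le R_+$ with
\[
\textstyle\big[\int R_-,\int R_+\big]=J_k,\qquad \hat R_\pm(\xi)=-(i\xi)^{-k}\quad(|\xi|\ge2\pi).
\]
Let $\varphi$ be a smooth probability density with compact support. The transform of $\varphi+R_\pm*\varphi^{(k)}$ vanishes outside $[-2\pi,2\pi]$, so $D*\varphi=-R_\pm*(D*\varphi^{(k)})$. Since $D*\varphi^{(k)}\ge-1$, this gives $\int R_-\le D*\varphi\le\int R_+$. Let $\varphi$ tend to $\delta_0$.
\end{proof}

The next lemma is a localized inequality of Erd\H{o}s--Tur\'an type.

\begin{lemma}\label{l:et}
Let Assumption~\ref{a:den} hold, and fix $T_1<T$, $k\ge2$ and a smooth diffeomorphism $\vartheta$ from $\R$ onto an open interval of length at most $2\pi$. If $M\ge1$ and a service law $\nu$ satisfy
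\[
\Big|\int e^{ij\vartheta}\,d(\tilde\nu-\tilde\mu)\Big|\le e^{-M}\qquad\text{for all integers }|j|\le M,
\]
then $\|\Delta_k\|_{T_1}\le CM^{-k}$, with $C$ independent of $M$ and $\nu$.
\end{lemma}

\begin{proof}
Take a smooth $\chi:\R\to[0,1]$ that has compact support in $(-\sqrt T,\sqrt T)$ and equals one on $[-\sqrt{T_1},\sqrt{T_1}]$. Put $\sigma=\chi\cdot(\tilde\nu-\tilde\mu)$. On the support of $\chi$, the measure $\tilde\mu$ has the bounded density $|y|f(y^2)$, so $\sigma\ge-C\,dy$.

Expand $\chi(y)e^{-i\xi y}=\sum_j\alpha_je^{ij\vartheta(y)}$, where
\[
\alpha_j=\frac1{2\pi}\int\chi(\vartheta^{-1}(\theta))\,e^{-i(j\theta+\xi\vartheta^{-1}(\theta))}\,d\theta,\qquad|\alpha_j|\le1 .
\]
Let $L=\epsilon M$ with $\epsilon$ small, and let $|\xi|\le2L$. For $|j|>M$, the phase $\theta+\xi\vartheta^{-1}(\theta)/j$ has derivative at least $1/2$ and uniformly bounded higher derivatives on the support of the integrand. Integrating by parts $k+2$ times gives $|\alpha_j|\le C|j|^{-k-2}$. Hence
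\[
|\hat\sigma(\xi)|\le(2M+1)e^{-M}+CM^{-k-1}\le CM^{-k-1}\qquad(|\xi|\le2L).
\]

Define the function $\sigma_0$ by $\hat\sigma_0(\xi)=\hat\sigma(\xi)\chi_0(\xi/L)$, where $\chi_0$ is smooth, real, even, supported in $[-2,2]$ and equal to one on $[-1,1]$. Then $|\sigma_0|\le CM^{-k}$. Let $D$ be the inverse transform of the integrable function $(i\xi)^{-k}(\hat\sigma-\hat\sigma_0)$. It has gap $L$, and $D^{(k)}=\sigma-\sigma_0\ge-C$. By Lemma~\ref{l:bohr}, $|D|\le CM^{-k}$.

For $0\le t\le T_1$, let $\psi_t(y)=(t-y^2)_+^{k-1}/(k-1)!$. The variation of $\psi_t^{(k-1)}$ is bounded uniformly in $t$, so
\[
\Delta_k(t)=\int\psi_t\,d\sigma=\int\psi_t\sigma_0\,dy+(-1)^k\int D\,d\psi_t^{(k-1)}=O(M^{-k}).\qedhere
\]
\end{proof}

We also need the classical Weyl disc estimate. Let two probability measures $\eta,\eta'$ on $\R$ share their moments up to order $2m$, and let $p_j$ be the orthonormal polynomials of $\eta$. For nonreal $z$,
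\begin{equation}\label{weyl}
\Big|\int\frac{(\eta'-\eta)(dy)}{y-z}\Big|\le\frac{2}{|\im z|\sum_{j\le m}|p_j(z)|^2}.
\end{equation}
To see this, take $P(y)=\sum_{j\le m}p_j(y)\overline{p_j(z)}\big/\sum_{j\le m}|p_j(z)|^2$. Since $(1-P(y)^2)/(y-z)$ is a polynomial of degree less than $2m$, the integrand may be multiplied by $P(y)^2$. Under both measures, $|P|^2$ has integral $1/\sum_{j\le m}|p_j(z)|^2$.

For the rest of this appendix, Assumptions~\ref{a:den} and~\ref{a:det} hold. The second makes $\tilde\mu$ determinate on $\R$, and then $1/K_n(y,y)\to\tilde\mu(\{y\})$; see~\cite{Si}. So $h_n(t)\to0$ at regular points. The following estimate shows that the resolution at one regular point controls $\Delta_k$ on a whole interval.

\begin{lemma}\label{l:unif}
If $t$ is regular, $T_1<T$ and $k\ge2$, then $\sup_{\nu\in\M_n}\|\Delta_k\|_{T_1}=O(h_n(t)^k)$.
\end{lemma}

\begin{proof}
Put $N=K_n(\sqrt t,\sqrt t)$ and $P=K_n(\cdot,\sqrt t)/\sqrt N$. Then $\int P^2d\tilde\mu=1$ and $P(\sqrt t)^2=N$. Fix $I=[\sqrt t-\delta,\sqrt t+\delta]$ on which the density of $\tilde\mu$ is bounded away from zero. Let $\Lambda=|P(z_0)|\ge1$ be the maximum of $|P|$ on the circle $|z-\sqrt t|=2\delta$.

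Let $Q$ be the Taylor polynomial of $P$ at $\sqrt t$ of degree $l=\lceil\log_2\Lambda\rceil$. Cauchy's estimates give $|P-Q|\le\Lambda2^{-l}\le1$ on $I$, so $\int_IQ^2\le C$. The orthonormal Legendre polynomials of $I$ are uniformly bounded at its midpoint. Expanding $Q$ in them gives $N=Q(\sqrt t)^2\le C(l+1)$. Thus $\log\Lambda\ge\epsilon N$ for large $n$.

Put $R=\sqrt t+2\delta$ and suppose that $\re z^2\le-R^2$. Then $|\im z|\ge R\ge|z_0|$, and $|z^2-x|\ge|z_0^2-x|$ for all $x\ge0$. Each $q_j$ is even or odd and has real zeros, so $|q_j(z)|\ge|q_j(z_0)|$. Hence $\sum_{j\le n}|q_j(z)|^2\ge|P(z_0)|^2=\Lambda^2$.

By~\eqref{weyl}, the Stieltjes transform of $\tilde\nu-\tilde\mu$ is at most $2/(R\Lambda^2)$ in modulus on a fixed disc around $2iR$. Cauchy's estimates give
\[
\Big|\int(y-2iR)^{-j}\,d(\tilde\nu-\tilde\mu)\Big|\le C^j\Lambda^{-2}\qquad(j\ge1).
\]
Take $\vartheta(y)=2\operatorname{arccot}(y/2R)\in(0,2\pi)$, so that $e^{i\vartheta(y)}=1+4iR/(y-2iR)$. The binomial theorem and conjugation yield $|\int e^{ij\vartheta}d(\tilde\nu-\tilde\mu)|\le C^{|j|}\Lambda^{-2}$ for all integers $j$. Lemma~\ref{l:et} now applies with $M$ a small fixed multiple of $N$.
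\end{proof}

\begin{lemma}\label{l:local}
Let $t_1,\dots,t_p$ be distinct regular points, let $k\ge2$, and put
\[
\Theta_n(\nu)=\Big(\frac{\Delta_k(t_i)}{f(t_i)h_n(t_i)^k}\Big)_{i\le p}.
\]
\begin{enumerate}
\item[(i)] The distance from $\Theta_n(\nu)$ to $J_k^p$ tends to zero uniformly over $\nu\in\M_n$.
\item[(ii)] Every point of $J_k^p$ is the limit of $\Theta_n(\nu_n)$ for some finitely supported $\nu_n\in\M_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S(s)=\sin(\pi s)/(\pi s)$. We use the following case of~\cite[Theorem~1.2]{ELS}. Suppose that a determinate measure on $\R$ has, near $y$, a density that is continuous at $y$ with value $f_0>0$. With $N=K_n(y,y)$,
\[
N^{-1}K_n\Big(y+\frac s{f_0N},\,y+\frac{s'}{f_0N}\Big)\to S(s-s')\quad\text{locally uniformly.}
\]
Apply this to $\tilde\mu$ at $y=\sqrt t$, with $t$ regular and $f_0=\sqrt tf(t)$. Writing $h=h_n(t)=2/(f(t)N)$, we get
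\begin{equation}\label{sine}
N^{-1}K_n\big(\sqrt{t+sh},\sqrt{t+s'h}\big)\to S(s-s')\quad\text{locally uniformly.}
\end{equation}

\emph{Proof of (i).} Fix $t=t_i$ and take any $\nu_n\in\M_n$, along any subsequence of indices. Let $\nu_n^\sharp$ be the image of $\nu_n/(f(t)h)$ under $x\mapsto(x-t)/h$, and put
\[
D_{j,n}(s)=\frac{\Delta_j(t+sh)}{f(t)h^j}\qquad(j\ge2).
\]
By Lemma~\ref{l:unif}, $|D_{j,n}|\le C_j$ on intervals that exhaust $\R$. Also $D_{j+1,n}'=D_{j,n}$ and $D_{2,n}''=\nu_n^\sharp-(f(t+sh)/f(t))\,ds$. In particular, $D_{2,n}+s^2$ is convex on any fixed bounded interval for large $n$. So each family $(D_{j,n})_n$ is locally equicontinuous. Along a further subsequence, $D_{j,n}\to D_j$ locally uniformly for all $j$. The limits are bounded, $D_{j+1}'=D_j$, and $\nu_n^\sharp$ converges vaguely to the positive measure $\nu^\sharp=ds+D_2''$.

For $y_0=\sqrt{t+s_0h}$, moment matching gives $\int K_n(y,y_0)^2\,\tilde\nu_n(dy)=K_n(y_0,y_0)$. Discard $y<0$ and divide by $N$. Since $Nf(t)h/2=1$,
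\[
\int N^{-2}K_n\big(\sqrt{t+sh},y_0\big)^2\,\nu_n^\sharp(ds)\le N^{-1}K_n(y_0,y_0).
\]
By~\eqref{sine} and vague convergence, $(S^2*\nu^\sharp)(s_0)\le1$ for every $s_0$. Thus $\nu^\sharp$ has uniformly bounded mass on unit intervals. As $S^2$ and its derivatives are $O(s^{-2})$, we obtain
\[
(S^2*D_2)''=S^2*\nu^\sharp-1\le0 .
\]
A bounded concave function on $\R$ is constant, so
\begin{equation}\label{tile}
S^2*\nu^\sharp\equiv1 .
\end{equation}
It follows that $S^2*D_{k+1}$ is a bounded polynomial. Its derivative $S^2*D_k$ is therefore zero.

The transform of $S^2$ is $(1-|\xi|/2\pi)_+$. By Wiener's division lemma, every $\varphi\in L^1$ whose transform has compact support in $(-2\pi,2\pi)$ is the convolution of $S^2$ with an integrable function. Hence $D_k*\varphi=0$ for such $\varphi$. Since dilation is continuous in $L^1$, the function $D_k$ has gap $2\pi$. Finally $D_k^{(k)}=\nu^\sharp-ds\ge-1$, so $D_k(0)\in J_k$ by Lemma~\ref{l:bohr}. This proves~(i).

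\emph{Proof of (ii).} Fix real numbers $\theta_i$, and put $x_i=t_i+\theta_ih_n(t_i)$ and $Y=\{\pm\sqrt{x_i}:i\le p\}$. For $y\in Y$, the function $e_y=K_n(\cdot,y)/K_n(y,y)^{1/2}$ is a unit vector in $L^2(\tilde\mu)$. By~\eqref{sine}, symmetry and $\int S^2=1$, the probability measure $e_y^2\,d\tilde\mu$ concentrates at the corresponding point $\pm\sqrt{t_i}$. These $2p$ points are distinct. So the Gram matrix of the $e_y$ tends to the identity, and its largest eigenvalue $\Gamma_n$ tends to one. For real $Q$ of degree at most $n$,
\begin{equation}\label{gram}
\sum_{y\in Y}\frac{Q(y)^2}{K_n(y,y)}=\sum_{y\in Y}\langle Q,e_y\rangle^2\le\Gamma_n\int Q^2\,d\tilde\mu .
\end{equation}

On polynomials of degree at most $n$, define
\[
\ell(P)=\int P\,d\mu-\sum_i\alpha_iP(x_i),\qquad\alpha_i=\frac{2(1-1/n)}{\Gamma_nK_n(\sqrt{x_i},\sqrt{x_i})}.
\]
If $P\ne0$ is nonnegative on $[0,\infty)$, then $P(y^2)$ is a sum of two squares of polynomials of degree at most $n$. By~\eqref{gram}, $\ell(P)\ge n^{-1}\int P\,d\mu>0$. By duality, $\ell$ is interior to the closure of the convex cone generated by evaluations at points of $(0,\infty)$. It therefore lies in that cone and is represented by a finitely supported positive measure. Adding $\sum_i\alpha_i\delta_{x_i}$ gives a finitely supported $\nu_n\in\M_n$.

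Rescale at $t_i$ as in~(i). By~\eqref{sine}, $\alpha_i/(f(t_i)h_n(t_i))\to1$. Every subsequential limit $\nu^\sharp$ thus has mass at least one at $\theta_i$. Evaluating~\eqref{tile} at $\theta_i$ shows that $\nu^\sharp$ is supported on $\theta_i+\mathbb Z$. Evaluating it at each of these points shows that all the masses equal one.

Consequently $D_{k+1}$ and $b_{k+1}(\cdot-\theta_i)$ have the same derivative of order $k+1$. Their difference is a bounded polynomial, hence constant, and so $D_k(0)=b_k(-\theta_i)$. The $\theta_i$ are arbitrary, which proves~(ii).
\end{proof}

\section{Proofs of the main results}\label{ap:proofs}

\begin{proof}[Proof of \eqref{hgamma} and \eqref{hbounded}]
For a gamma law of shape $\alpha$, the polynomials $q_{2j}(y)$ and $q_{2j+1}(y)/y$ are multiples of Laguerre polynomials in $\omega y^2$, with parameters $\alpha-1$ and $\alpha$. Fej\'er's formula~\cite[Theorem~8.22.1]{Sz} gives, with $j=\lfloor l/2\rfloor$,
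\[
f(t)\,q_l(\sqrt t)^2=\frac1\pi\sqrt{\frac\omega{jt}}\,\Big(\cos^2\big(2\sqrt{j\omega t}+\theta_l\big)+o(1)\Big),
\]
where $\theta_l$ depends only on $\alpha$ and the parity of $l$. Summation yields $f(t)K_n(\sqrt t,\sqrt t)\sim\pi^{-1}\sqrt{2\omega n/t}$. In the bounded case, the M\'at\'e--Nevai--Totik theorem~\cite{MNT} for $\tilde\mu$ (see also~\cite[(1.7)]{ELS}) gives $\sqrt tf(t)K_n(\sqrt t,\sqrt t)/n\to1/(\pi\sqrt{b-t})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Lemma~\ref{l:local}(ii) at $t_i$ and Lemma~\ref{l:unif} at $t_j$ give $h_n(t_i)=O(h_n(t_j))$. By Lemmas~\ref{l:pert}(iii) and~\ref{l:unif}, uniformly over $\M_n$,
\[
\E\phi(W_\nu)-\E\phi(W_\mu)=(-1)^r\lambda(1-\rho)\sum_i\kappa_i\Delta_{r+2}(t_i)+O\big(h_n(t_1)^{r+3}\big).
\]
Since $J_k$ is symmetric for odd $k$, we have $(-1)^rJ_{r+2}=J_{r+2}$. Lemma~\ref{l:local}(i) now bounds both endpoints. Part~(ii), applied to the two vertices of $J_{r+2}^p$ selected by the signs of $(-1)^r\kappa_i$, attains the bounds.
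\end{proof}

\begin{proof}[Proof of Corollaries~\ref{c:dead} and~\ref{c:dec}]
Apply Theorem~\ref{t:main} to $\phi=c$ and to
\[
\phi(y)=\frac\lambda{1-\rho}\big(u-(\tau-y)_++(\tau-u-y)_+\big).
\]
This gives the formulas for $\bar c$ and $w(u)$. By Lemma~\ref{l:pert}(i), $|w_\nu(u)-w_\mu(u)|\le2\lambda^2(1-\rho)^{-2}\|\Delta_3\|_\tau$, which is $O(h^3)$ uniformly in $u$ and $\nu\in\M_n$. The formula for $A$ then follows from~\eqref{AC}.

For Corollary~\ref{c:dec}, put $e_n=(\max[A_1]_n-A_1)+(A_2-\min[A_2]_n)$. This is nonincreasing in $n$, and $n^\star$ is the first $n$ with $e_n\le\delta$. By~\eqref{hgamma} and Corollary~\ref{c:dead}, uniformly in the state,
\[
ne_n\to\frac{\pi^2\tau}{12}\big(2\lambda_1^2x_1e^{-\omega_1\tau}+\lambda_2^2x_2e^{-\omega_2\tau}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:poly}]
By~\eqref{level},
\[
g_\mu(y)=\lambda(1-\rho)\bar F_\mu(y)+\lambda\int_0^yg_\mu(y-x)\bar F_\mu(x)\,dx .
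\]
Choose $\delta>0$ with $\bar F_\mu(2\delta)\ge1/2$, and $\gamma>0$ with $\lambda\delta e^{\gamma\delta}\ge2$. Then $g_\mu\ge g_0:=\lambda(1-\rho)/2$ on $[0,2\delta]$, and $g_\mu(y)\ge\frac\lambda2\int_\delta^{2\delta}g_\mu(y-x)\,dx$ beyond. Induction over intervals of length $\delta$ gives $g_\mu(y)\ge g_0e^{-\gamma y}$.

The integral over $\xi\in[0,u]$ of the law of $\xi+W_\mu$ has density $\Pr(y-u\le W_\mu\le y)$. This is at least $1-\rho$ for $0\le y\le u$, and at least $ug_0e^{-\gamma y}$ for $y>u$. It therefore suffices to prove
\[
\int(P-Q)\,d\eta\ge\epsilon\,n^{-(r+1)/2}
\]
for the exponential law $\eta$ of rate $\gamma$. We may take $n$ large, because the admissible pairs $(P,Q)$ form an increasing family. In the rest of the proof, $K_n$, $\M_n$ and $\Delta_k$ refer to $\eta$, which satisfies both assumptions and for which every positive point is regular.

If $r=0$, continuity gives $(P-Q)(t_1)\ge|\kappa_1|$. Writing $(P-Q)(y^2)$ as a sum of two squares gives $(P-Q)(t_1)\le K_n(\sqrt{t_1},\sqrt{t_1})\int(P-Q)\,d\eta$. The kernel is $O(\sqrt n)$ by~\eqref{hgamma}.

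If $r\ge1$, then for every $\nu\in\M_n$, by~\eqref{rep},
\[
\int(P-Q)\,d\eta\ge\Big|\int c\,d(\nu-\eta)\Big|\ge\Big|\sum_i\kappa_i\Delta_{r+1}(t_i)\Big|-C\|\Delta_{r+2}\|_{T_1}.
\]
By Lemmas~\ref{l:unif} and~\ref{l:local}(ii) and by~\eqref{hgamma}, a suitable $\nu$ makes this at least $\epsilon n^{-(r+1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
Put $k=r+2$. Let $\delta>0$ be so small that $[t_1-\delta,t_1+\delta]$ lies in $(0,T)$, contains no other $t_i$, and has $f\ge f(t_1)/2$ throughout. Enlarge $\Ec$ by the polynomials of degree less than $k$. The resulting space $\Ec'$ is translation-invariant and has dimension $n'\le\dim\Ec+k$.

By the Hobby--Rice theorem~\cite{HR}, there is a function $s:[0,\delta]\to\{-1,1\}$ with at most $n'$ sign changes that is orthogonal to $\Ec'$. Extend it by zero. Its $k$-fold primitive $s_k$ from $-\infty$ vanishes outside $[0,\delta]$. On some interval of length $l\ge\delta/(n'+1)$ the function $s$ is constant. Taking the $k$th difference of $s_k$ there, with step $l/k$, gives $\max|s_k|\ge(l/2k)^k$.

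We now use translation invariance, in the spirit of~\cite{BE}. Translate $s$ so that $|s_k|$ attains its maximum at $t_1$. The translate is still orthogonal to $\Ec'$, so $\nu=\mu+\frac12f(t_1)s(x)\,dx$ is a service law that agrees with $\mu$ on $\Ec$. It satisfies $\Delta_k(t_i)=0$ for $i\ne1$, and $\|\Delta_{k+1}\|_{T_1}\le\delta|\Delta_k(t_1)|$. Lemma~\ref{l:pert}(iii) gives
\[
|\E\phi(W_\nu)-\E\phi(W_\mu)|\ge\big(\lambda(1-\rho)|\kappa_1|-C\delta\big)\,|\Delta_k(t_1)| ,
\]
where $C$ depends on neither $\delta$ nor $\Ec$. Fixing $\delta$ small proves the lower bound.

For the upper bound, take $\vartheta(y)=\operatorname{sgn}(y)\arccos e^{-y^2}$. It is a smooth diffeomorphism onto $(-\pi/2,\pi/2)$, as can be seen at the origin from $\sin(\vartheta/2)=y\big((1-e^{-y^2})/(2y^2)\big)^{1/2}$. The function $\sin j\vartheta$ is odd, and $\cos j\vartheta$ is a polynomial of degree $|j|$ in $e^{-y^2}$. So the integrals in Lemma~\ref{l:et} vanish for $|j|\le n$. That lemma with $M=n$, followed by Lemma~\ref{l:pert}(iii), completes the proof.
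\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:quot}]
Rescale time so that $\omega=1$, which replaces $a$ by $a\omega$. Put $E_n=e^{-2\sqrt{an}}$ and, for $\nu\in\M_n$,
\[
Z_\nu(z)=\int\frac{(\nu-\mu)(dx)}{x-z},\qquad G(v)=a\int_v^\infty\im Z_\nu(ia-y)\,dy\quad(v\ge0).
\]
Since $c(x)-1=-a\im(x-ia)^{-1}$, Lemma~\ref{l:pert}(i) gives
\[
\E c(\xi+W_\nu)-\E c(\xi+W_\mu)=\frac\lambda{1-\rho}\,\E G(\xi+V).
\]
Hence $|w_\nu-w_\mu|\le C\|G\|_{L^1}$. By Lemma~\ref{l:pert}(ii) and~\eqref{AC},
\begin{equation}\label{quot}
\bar c_\nu-\bar c_\mu=\lambda(1-\rho)G(0)+O(\|G\|_{L^1}),\qquad A_\nu-A_\mu=-\lambda^2xG(0)+O(\|G\|_{L^1}).
\end{equation}

\emph{Upper bound.} The Laguerre polynomials $L_j$ are orthonormal for $\mu$. Perron's formula~\cite[Theorem~8.22.3]{Sz} states that, locally uniformly off $[0,\infty)$,
\[
L_j(z)=\frac{e^{z/2}}{2\sqrt\pi}\,(-jz)^{-1/4}e^{2\sqrt{-jz}}\big(1+O(j^{-1/2})\big).
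\]
Use~\eqref{weyl} with $m=\lfloor n/2\rfloor$, keeping the terms with $m-\sqrt m\le j\le m$. For $0\le y\le1$, this gives $|Z_\nu(ia-y)|\le Ce^{-4\sqrt m\re\sqrt{y-ia}}$, where $\re\sqrt{y-ia}\ge\sqrt{(a+y)/2}$. For $y\ge1$ and large $j$, we have $|L_j(ia-y)|\ge\epsilon y^2|L_j(ia-1)|$, because all zeros of $L_j$ are positive and at least two lie in $(0,1)$. Thus
\begin{equation}\label{dom}
|Z_\nu(ia-y)|\le CE_n\,e^{-\epsilon\sqrt n\min(y,1)}(1+y)^{-4}\qquad(y\ge0).
\end{equation}
It follows that $G(0)=O(E_n/\sqrt n)$ and $\|G\|_{L^1}=O(E_n/n)$, uniformly over $\M_n$.

\emph{Lower bound.} Let $\mu_m\in\M_{2m-1}$ be the $m$-point Gauss--Laguerre rule. Its Stieltjes transform is a continued fraction convergent, and the difference of successive convergents is $Z_{\mu_{j+1}}-Z_{\mu_j}=1/((j+1)L_jL_{j+1})$. By Perron's formula this equals
\[
2\pi e^{-z}\big(e^{-4\sqrt{-jz}}-e^{-4\sqrt{-(j+1)z}}\big)\big(1+O(j^{-1/2})\big).
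\]
Summing over $j\ge m$, and using $Z_{\mu_j}\to0$, gives
\begin{equation}\label{gauss}
Z_{\mu_m}(z)=-2\pi e^{-z}e^{-4\sqrt{-mz}}\big(1+O(m^{-1/2})\big)
\end{equation}
locally uniformly in the upper half-plane. Let $\beta=\sqrt{-ia}=(1-i)\sqrt{a/2}$. On $y\le1$, substitute $y=s/\sqrt m$ and apply dominated convergence using~\eqref{dom}. The part $y>1$ is negligible by the same bound. We find
\[
\int_0^\infty Z_{\mu_m}(ia-y)\,dy=-\big(\pi\beta e^{-ia}+o(1)\big)\,m^{-1/2}e^{-4\beta\sqrt m}.
\]
Let $m$ run from $\lceil(n+1)/2\rceil$ to $n/2+C\sqrt n$, with $C$ large. The modulus of $e^{-4\beta\sqrt m}$ stays of order $E_n$. Its argument $2\sqrt{2am}$ increases by more than $2\pi$, in steps that tend to zero. So for some such $m$, the law $\mu_m\in\M_n$ has $|G(0)|\ge\epsilon E_n/\sqrt n$. With~\eqref{quot}, this proves the first claim.

\emph{Polynomial bounds.} The law of $W_\mu$ is $(1-\rho)\delta_0+\rho\eta$, where $\eta$ is exponential with rate $\omega-\lambda$ in the original units. Rescale time so that $\eta$ has rate one, which replaces $a$ by $a'=a(\omega-\lambda)$. For $2m-1\ge n$,
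\[
\E(P-Q)(W_\mu)\ge\rho\Big|\int c\,d(\mu_m-\eta)\Big|=\rho a'\,|\im Z_{\mu_m}(ia')| .
\]
Choosing the phase in~\eqref{gauss} as above gives the bound $\epsilon e^{-2\sqrt{a'n}}$ for large $n$. Decreasing $\epsilon$ extends it to all $n$.
\end{proof}

\end{document}
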